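\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{O_\prec}
\newcommand{\T}{\mathcal T}
\renewcommand{\hat}{\widehat}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\bf Sharp Dimension Thresholds for the Wild Bootstrap\\
in Cox Models with Many Independent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how many covariates a Cox model may contain before the wild bootstrap
fails for the joint law of the Breslow estimator and a fixed block of coefficients.
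Our models have time-fixed covariates: a fixed number of relevant ones, and
$p\le n^{1-\varepsilon}$ independent standardized sub-Gaussian ones without effect.
After a linear transformation, this includes centered Gaussian designs with arbitrary
nonsingular covariance and a dense signal of fixed strength. Multipliers are i.i.d.\
and have all moments. In every such model, both schemes whose consistency was proved
by Dobler, Pauly and Scheike are consistent if and only if $p=o(n^{1/2})$. Beyond
this threshold the coverage of their confidence bands can tend to zero or to one.
Among schemes that give each individual one weight in the counting process and one in
the risk sets, only those with two equal weights pass the threshold. They are
consistent for $p=o(n^{3/4})$, and an exponential model shows that no weight
distribution improves this range.
\end{abstract}

\section{Introduction}

Simultaneous confidence bands in survival analysis are commonly calibrated by the wild
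bootstrap. The method goes back to \citet{lwy93} and \citet{lfw94}. General multipliers
were studied by \citet{bdp13}, and a general martingale theory is given by
\citet{ddg23}. For the Cox model with intensities
\begin{equation}\label{eq:cox}
 Y_i(t)\lambda_0(t)\exp(X_i'\beta_0),\qquad i=1,\dots,n,
\end{equation}
\citet{dps18} proved the consistency of two versions. The \emph{direct} scheme attaches
multipliers to a linear expansion of the estimators. The \emph{score equation} scheme
attaches them to the estimating equations and solves these again, so that nonlinear
terms are retained. With a fixed number of covariates both have the same limit, and the
simulations in that paper favour neither.

Nonlinear terms become important when many covariates are fitted. We therefore ask how
far the consistency theorem extends in the dimension, and whether solving the score
equations extends it further. We consider time-fixed covariates of which
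$p\le n^{1-\varepsilon}$ are independent noise (Condition~\ref{cond}), and multipliers
with all moments. In this setting we prove the following.
\begin{enumerate}
\item In every model and for every multiplier law, each of the two schemes is
consistent if and only if $p=o(n^{1/2})$.
\item They fail in different ways. Suppose that no covariate has an effect, there is no
truncation, $p/\sqrt n\to\infty$, and the cumulative hazard $\Lambda_0$ is positive and
not constant on the interval of the band. Then the coverage of the direct band tends to
$0$. That of the score equation band tends to $1$ if $\Lambda_0<2$ on the interval, and
to $0$ if $\Lambda_0>2$ on it.
\item In a two-weight family that contains the score equation scheme, the threshold is
passed exactly when events and risk sets receive the same weights. Consistency then
holds for $p=o(n^{3/4})$, and a recentered band has the nominal level and the same
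limiting width as if the noise covariates had been left out.
\item With exponential survival and censoring times, the condition $p=o(n^{3/4})$ is
also necessary, whatever the law of the weights.
\end{enumerate}

\noindent{\bf What is missed by resampling?} Fitting $p$ superfluous coefficients
produces two biases of order $p/n$. First, the fitted linear predictors are too
dispersed. Since the exponential function is convex, this inflates every risk set sum.
Second, the fit assigns low risks to individuals who happen to survive for long, and
these individuals make up the late risk sets. The direct scheme reproduces neither
effect. The score equation scheme reproduces the first, but it misses the second
because its multipliers do not enter the risk sets. Equal weights reproduce both, and
fail only at the order $(p/n)^2$.

The role of $p^2/n$ for normal approximations is classical \citep{portnoy88}. That a
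bootstrap may reproduce a bias caused by the dimension was shown for robust linear
regression by \citet{mammen89}, while \citet{ekp18} exhibit failures in linear models
when $p$ is proportional to $n$. The closest quantitative result we know is that of
\citet{lsmdw24}. For general smooth $Z$-estimators they identify the bias of order
$p/n$ and show that the jackknife removes it for $p$ up to nearly $n^{2/3}$. Their
designs are more general than ours, but their equations have no infinite-dimensional
parameter. For the Cox model with $p$ proportional to $n$, overfitting has been
analyzed by the replica method \citep{coolen17} and by Gaussian comparison
\citep{zzy22}; see \citet{mjc22} for nuisance parameters in parametric models. Our
question requires the centering of the Breslow estimator, and of its resampled version,
up to $o(n^{-1/2})$. The bootstrap results of \citet{sf26} concern debiased estimators
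of regression coefficients. The scheme with equal weights is the known weighted
bootstrap, whose validity in fixed dimension is established in \citet{mk05} and
\citet{ch10}. Our proofs use the leave-one-out method of \citet{ekbbly13} and
\citet{ek18}, see also \citet{sc19}, and a second moment form of fluctuation averaging
from random matrix theory \citep{eky13}.

Section~\ref{sec:model} introduces the model and expands the estimators.
Section~\ref{sec:boot} describes the resampling schemes and states the main theorems.
Section~\ref{sec:ex} gives explicit examples, including the lower bound at $n^{3/4}$,
and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected
in the Appendix.

\section{Joint large sample properties with many covariates}\label{sec:model}

In \eqref{eq:cox} let $X_i=(Z_i',\xi_i')'$, where $Z_i\in\R^q$ with $q\ge0$ fixed and
$\xi_i\in\R^p$ with $p=p_n$. Correspondingly, $\beta=(\theta',\gamma')'$ and
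$\beta_0=(\theta_0',0')'$. All $q+p$ coefficients are estimated. Individual $i$ enters
at $L_i$ and leaves at $T_i$, where $0\le L_i\le T_i\le\tau$, and has event indicator
$\delta_i$. Put $\kappa=p/n$, $\Lambda_0(t)=\int_0^t\lambda_0(u)\dd u$ and
\[
 Y_i(t)=1\{L_i<t\le T_i\},\qquad N_i(t)=\delta_i1\{T_i\le t\},\qquad
 A_i(t)=\int_0^tY_i\,e^{Z_i'\theta_0}\dd\Lambda_0 .
\]
The index is dropped for a generic individual, and integrals without limits extend over
$(0,\tau]$. Let
\[
 s_k(t)=\E\{Y(t)e^{Z'\theta_0}Z^{\otimes k}\},\qquad \bar z=s_1/s_0,\qquad
 \Sigma=\int(s_2-s_1s_1'/s_0)\dd\Lambda_0 .
\]

\begin{cond}\label{cond}\leavevmode
\begin{itemize}
\item[(a)] The $(L_i,T_i,\delta_i,Z_i)$ are i.i.d.\ with a law not depending on $n$. In
a filtration in which $Y_i$ is predictable and $Z_i$ is known at time $0$, the
compensator of $N_i$ is $A_i$. Also, $0<\Lambda_0(\tau)<\infty$.
\item[(b)] $Z$ is sub-Gaussian, $s_0$ is bounded away from zero on $(0,\tau]$, and
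$\Sigma$ is positive definite.
\item[(c)] The $\xi_{ij}$ are independent and uniformly sub-Gaussian, with mean $0$ and
variance $1$. They are independent of the variables in (a).
\item[(d)] $1\le p\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.
\end{itemize}
\end{cond}

This condition is assumed throughout. It allows bounded covariates, right-censoring and
left-truncation. The estimators of $\Lambda_0$ below are invariant under invertible
linear maps of $X$, so sparsity of $\beta_0$ is not essential. For example, let
$X\sim N(0,\Omega_n)$ with any nonsingular $\Omega_n$, let $\beta_0$ be any vector with
$\beta_0'\Omega_n\beta_0=\theta_0^2>0$ fixed, and let the censoring time be independent
of everything else, with a fixed law that gives positive mass to $[\tau,\infty]$. After
whitening and rotating $X$, parts (a)--(c) hold with $q=1$ and $Z=X'\beta_0/\theta_0$.

Let $\hat\beta$ maximize the partial likelihood and let $\hat\Lambda$ be the Breslow
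estimator. We study $\hat\vartheta=(\hat\theta,\hat\Lambda)$ as an estimator of
$\vartheta_0=(\theta_0,\Lambda_0)$ in $\R^q\times\ell^\infty[0,\tau]$, using outer
probabilities where needed. For real $w,v$ define
\[
 \ell_i^\theta(w,v)=\Sigma^{-1}\!\int(Z_i-\bar z)(w\dd N_i-v\dd A_i),\qquad
 \ell_i(w,v)=\Big(\ell_i^\theta(w,v),\ \int_0^\cdot\frac{w\dd N_i-v\dd A_i}{s_0}
 -\ell_i^\theta(w,v)'\!\int_0^\cdot\bar z\dd\Lambda_0\Big).
\]
Then $W_n=n^{-1/2}\sum_i\ell_i(1,1)$ is the usual linear term for the model that
contains only $Z$. It converges weakly to a centered Gaussian element $W$; see
\citet[Section~VII.2]{abgk93}. To describe the biases, put
\[
 \pi=\E\delta,\qquad u_k(t)=\E\{Y(t)e^{Z'\theta_0}Z^{\otimes k}A(t)\},\qquad
 b=\frac1\pi\,\Sigma^{-1}\int(u_1-\bar z u_0)\dd\Lambda_0 .
\]
The dispersion effect and the selection effect of the introduction are
\begin{equation}\label{eq:B}
 B_1=\Big(0,\,-\frac{\Lambda_0}{2\pi}\Big),\qquad
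 B_2=\Big(b,\ \int_0^\cdot\Big\{\frac{u_0}{\pi s_0}-\bar z'b\Big\}\dd\Lambda_0\Big),
 \qquad B=B_1+B_2 .
\end{equation}

\begin{thm}\label{thm:exp}
There is a deterministic $\Gamma\in\R^q\times C[0,\tau]$, depending only on the law in
Condition~\ref{cond}(a), such that
\[
 \sqrt n(\hat\vartheta-\vartheta_0)
 =W_n+\sqrt n\,\kappa B+\sqrt n\,\kappa^2\Gamma+o_P(1+\sqrt n\,\kappa^2).
\]
Neither $B$ nor $B_2$ is zero.
\end{thm}

\section{Bootstrap schemes and main theorems}\label{sec:boot}

Multipliers and weights are always i.i.d.\ over individuals and independent of the
data. Their law does not depend on $n$ and has finite moments of all orders.

\subsection{The direct scheme}

Let $\E G_i=0$ and $\Var G_i=1$. Write $\hat S(t)=n^{-1}\sum_iY_i(t)e^{X_i'\hat\beta}$,
$\hat E(t)=n^{-1}\sum_iY_i(t)X_ie^{X_i'\hat\beta}/\hat S(t)$ and
$V_i=\delta_i\{X_i-\hat E(T_i)\}$. The scheme of \citet[Section~3.1]{dps18} is
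\begin{equation}\label{eq:direct}
\begin{split}
 \beta^*-\hat\beta&=\Big(\sum_iG_i^2V_iV_i'\Big)^{-1}\sum_iG_iV_i,\\
 \Lambda^*-\hat\Lambda&=-(\beta^*-\hat\beta)'\int_0^\cdot\hat E\dd\hat\Lambda
 +\frac1n\sum_iG_i\int_0^\cdot\frac{\mathrm dN_i}{\hat S}.
\end{split}
\end{equation}

\subsection{Score equations with two weights}

Give individual $i$ an event weight $w_i$ and a risk set weight $v_i$, and let
$(\beta^*,\Lambda^*)$ solve
\begin{equation}\label{eq:score}
 \mathrm d\Lambda(t)=\frac{\sum_iw_i\dd N_i(t)}{\sum_iv_iY_i(t)e^{X_i'\beta}},\qquad
 \sum_iX_i\Big(w_i\delta_i-v_ie^{X_i'\beta}\int Y_i\dd\Lambda\Big)=0 .
\end{equation}
Unit weights give $(\hat\beta,\hat\Lambda)$. For resampling we require
\begin{equation}\label{eq:weights}
 \E w=\E v=1,\qquad \Var w=1,\qquad \Cov(w,v)=\Var v=:s .
\end{equation}
Among pairs with unit means, these are exactly the ones for which the linear term of
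the bootstrap has the correct covariance; see \eqref{eq:cov}. Since $\Var(w-v)=1-s$, we
have $0\le s\le1$. The case $s=0$ means $(w,v)=(1+G,1)$ and is the score equation scheme
of \citet[Section~3.2]{dps18}. The case $s=1$ means $v=w$ and is the weighted bootstrap.

Negative weights destroy the concavity of the weighted log partial likelihood. If there
are several roots, we take the one nearest to $\hat\beta$ in the norm
$\|\beta\|_X=\max_i|X_i'\beta|$. With probability tending to one this root is well
defined, and for nonnegative weights it is the only root (Lemma~\ref{lem:root}).

\subsection{Consistency thresholds and confidence bands}

Let $\vartheta^*=(\theta^*,\Lambda^*)$ and $W_n^*=n^{-1/2}\sum_i\ell_i(w_i-1,v_i-1)$,
where $(w_i,v_i)=(1+G_i,1)$ for the direct scheme. Remainders refer to the joint law of
data and weights.

\begin{lemma}\label{lem:boot}\leavevmode
\begin{itemize}
\item[(a)] For the direct scheme,
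$\sqrt n(\vartheta^*-\hat\vartheta)=W_n^*+o_P(1+\sqrt n\,\kappa)$.
\item[(b)] For \eqref{eq:score}--\eqref{eq:weights} there is a deterministic
$\Gamma^*\in\R^q\times C[0,\tau]$, not depending on $n$, such that
\[
 \sqrt n(\vartheta^*-\hat\vartheta)=W_n^*+\sqrt n\,\kappa(B_1+sB_2)
 +\sqrt n\,\kappa^2\Gamma^*+o_P(1+\sqrt n\,\kappa^2).
\]
\item[(c)] In both cases $W_n^*$ converges weakly to $W$, given the data, in probability.
\end{itemize}
\end{lemma}

Call a scheme \emph{consistent} if the bounded Lipschitz distance between the
conditional law of $\sqrt n(\vartheta^*-\hat\vartheta)$ and the law of
$\sqrt n(\hat\vartheta-\vartheta_0)$ tends to zero in probability. These laws need not
be tight, so a consistent scheme may reproduce a diverging bias.

\begin{thm}\label{thm:main}
Let Condition~\ref{cond} hold.
\begin{itemize}
\item[(a)] The direct scheme is consistent if and only if $p=o(n^{1/2})$. The same is
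true of every scheme \eqref{eq:score}--\eqref{eq:weights} with $s<1$.
\item[(b)] Every such scheme with $s=1$ is consistent if $p=o(n^{3/4})$.
\end{itemize}
\end{thm}

We turn to bands on $\T=[t_1,t_2]\subset(0,\tau]$ with $\Lambda_0(t_1)>0$. Let $\hat g$
and $g^*$ be weight functions that converge in probability, uniformly on $\T$, to the
same continuous $g>0$. The equal precision and Hall--Wellner choices
$\hat g=g^*=1/\hat\sigma$ and $\hat g=g^*=1/(1+\hat\sigma^2)$ qualify, because the usual
variance estimator $\hat\sigma^2$ remains consistent (Appendix~\ref{app:direct}). Fix
$\alpha\in(0,1)$, let $c^*$ be the conditional $(1-\alpha)$-quantile of
$\sup_\T g^*\sqrt n|\Lambda^*-\hat\Lambda|$, and consider the plain and the
log-transformed band
\begin{equation}\label{eq:band}
 \hat\Lambda\pm\frac{c^*}{\sqrt n\,\hat g},\qquad
 \hat\Lambda\exp\Big(\pm\frac{c^*}{\sqrt n\,\hat g\hat\Lambda}\Big).
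\end{equation}
Further, let $\hat\mu(t)$ be a conditional median of $\Lambda^*(t)-\hat\Lambda(t)$ and
let $c^{**}$ be the conditional $(1-\alpha)$-quantile of
$\sup_\T g^*\sqrt n|\Lambda^*-\hat\Lambda-\hat\mu|$. The recentered band is
\begin{equation}\label{eq:band2}
 \hat\Lambda-\hat\mu\pm\frac{c^{**}}{\sqrt n\,\hat g}.
\end{equation}
Write $\|(\theta,\Lambda)\|_g=\sup_\T g|\Lambda|$. Put $B^*=0$ for the direct scheme and
$B^*=B_1+sB_2$ for the others.

\begin{thm}\label{thm:band}
Let Condition~\ref{cond} hold.
\begin{itemize}
\item[(a)] If $p/\sqrt n\to x<\infty$, the coverage of both bands \eqref{eq:band} tends
to $P(\|W+xB\|_g\le c_x)$, where $c_x$ is the $(1-\alpha)$-quantile of $\|W+xB^*\|_g$.
\item[(b)] If $p/\sqrt n\to\infty$, their coverage tends to $0$ when
$\|B^*\|_g<\|B\|_g$, and to $1$ when $\|B^*\|_g>\|B\|_g$.
\item[(c)] If $s=1$ and $p=o(n^{3/4})$, the coverage of \eqref{eq:band2} tends to
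$1-\alpha$, and $c^{**}$ tends in probability to the $(1-\alpha)$-quantile of $\|W\|_g$.
\end{itemize}
\end{thm}

\section{Examples}\label{sec:ex}

Let $q=0$ and $L=0$, with any censoring allowed by Condition~\ref{cond}. Then
$u_0/s_0=\Lambda_0$, so
\[
 B=\frac{\Lambda_0(\Lambda_0-1)}{2\pi},\qquad B_1=-\frac{\Lambda_0}{2\pi}.
\]
The leading relative bias of the Breslow estimator is thus $(\Lambda_0-1)/2$ times the
number of covariates per expected event. Suppose that $p/\sqrt n\to\infty$ and
$\Lambda_0(t_1)<\Lambda_0(t_2)$. By Theorem~\ref{thm:band}(b), the coverage of the
direct bands tends to $0$. For the score equation scheme, $|B|=|\Lambda_0-1|\,|B^*|$.
Its coverage therefore tends to $1$ if $\Lambda_0(t_2)<2$ and to $0$ if
$\Lambda_0(t_1)>2$, for every multiplier law and every limiting weight function.

For $s=1$ the term $\Gamma^*$ depends on the third moment of the weights. One might hope
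to choose this moment so that $\Gamma^*=\Gamma$. The next example rules this out.

\begin{thm}\label{thm:34}
Let $q=0$, $L=0$ and $\lambda_0\equiv1$. Let the censoring time be the minimum of $\tau$
and an independent exponential variable with rate $\lambda_C\ge0$, where $\lambda_C=0$
means censoring at $\tau$ only. Assume Condition~\ref{cond}(c),(d). Then every scheme
\eqref{eq:score}--\eqref{eq:weights} with $s=1$ is consistent if and only if
$p=o(n^{3/4})$. If $p/n^{3/4}\to\infty$ and $t_1<t_2$, the coverage of
\eqref{eq:band2} tends to $0$.
\end{thm}

\section{Discussion and further research}\label{sec:disc}

The consistency theorem of \citet{dps18} cannot be extended beyond $p=o(n^{1/2})$, even
when the additional covariates are independent random signs. Within the class of
multipliers considered here, the choice of their law has no influence on this
threshold. Inserting the same weights in the risk sets does change it, and in the
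example of Theorem~\ref{thm:34} the new exponent is exactly $3/4$.

The negative results apply to every class of designs that contains ours. The positive
results use Condition~\ref{cond}(c), and we do not claim them for general designs.
Necessity of $p=o(n^{3/4})$ is verified for the exponential model; the same proof works
whenever $\Gamma^*\ne\Gamma$. We have not treated multipliers attached to estimated
martingale increments, multinomial weights, or $p$ proportional to $n$. Time-dependent
covariates are another open case. The term $B_2$ arises because individuals carry their
covariates from one risk set to the next, so the score equation scheme might do better
when the covariates change quickly.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Conventions}

For quantities indexed by individuals we write $\av x=n^{-1}\sum_ix_i$, with products
taken individual by individual. Let $\Xi$ be the matrix with rows $\xi_i'$. Put
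\[
 \omega=\frac{\sqrt p}{n}=\sqrt{\frac\kappa n},\qquad R=\kappa^{5/2}+\omega,\qquad
 d_j=\kappa^j+n^{-1/2},\qquad a=n^{-\varepsilon/4}.
\]
Then $n^{-1}\le\omega\le\kappa$ and $n^{-1/2}\le\sqrt\kappa\le a^2$. We write
$U\prec r_n$ or $U=\Op(r_n)$ if $\sup|U|=O_P(n^cr_n)$ for every $c>0$. The supremum is
over all free indices and arguments, vectors carry the Euclidean norm, and matrices carry
the operator norm. By Condition~\ref{cond}(d), $U\prec R$ implies $U=o_P(d_2)$. The moment
assumptions give $|w_i|+|v_i|+e^{C|Z_i|}\prec1$ for every $C$.

If $f\in\R^n$ is independent of $\Xi$ and $f_i\prec1$, then
\begin{equation}\label{eq:design}
 \av{f\xi}\prec\sqrt\kappa,\qquad \av{f\xi\xi'}-\av f\Id\prec\sqrt\kappa,\qquad
 \Xi\prec\sqrt n,\qquad \xi_i\prec\sqrt p .
\end{equation}
If a vector $x$ and a matrix $K$ are independent of $\xi_i$, then
\begin{equation}\label{eq:HW}
 \xi_i'x/|x|\prec1,\qquad (\xi_i'K\xi_i-\tr K)/\|K\|_F\prec1 .
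\end{equation}
These are the standard consequences of the Hoeffding, Bernstein and Hanson--Wright
inequalities and a net on the sphere \citep[Chapters 2, 4 and 6]{vershynin18}. Given
$f$, $x$ and $K$, the exceptional probabilities are smaller than any power of $n$. The
bounds therefore hold simultaneously for polynomially many choices. By
\eqref{eq:design}, we also have $|\av{x\xi}|\le\Op(1)\av{x^2}^{1/2}$ for all $x\in\R^n$.

Let $\psi$ be the $C^1$ function that equals $e^x$ on $[-a,a]$ and is affine on either
side. Then $|\psi(x)-1|\le3|x|$, $|\psi'(x)-1|\le2\min(a,|x|)$, and $\psi'$ is
$3$-Lipschitz.

\subsection{An auxiliary Poisson regression}

For fixed $(\theta,\Lambda)$, the equation for $\gamma$ in \eqref{eq:score} is a Poisson
score equation, possibly with signed responses and exposures. We first expand its
solution to second order.

\begin{lemma}\label{lem:poisson}
Let $y,m,f\in\R^n$ be deterministic with entries bounded by $n^{o(1)}$, let
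$\av m\ge c_0>0$ and $r=y-m$, and regard the $Y_i$ as deterministic. Put
$\Phi(\gamma)=\av{\xi\{y-m\psi(\xi'\gamma)\}}$. With probability tending to one,
$-D\Phi\succeq(c_0/2)\Id$ on $\R^p$, so that $\Phi$ has a unique zero $\gamma$. Let
\[
 \eta_i=\xi_i'\gamma,\qquad \nu=|\gamma|^2,\qquad H=-nD\Phi(\gamma),\qquad h=\tr H^{-1}.
\]
Then $\eta_i\prec\sqrt\kappa$ and $\nu,h\prec\kappa$. Up to errors $\Op(R)$, uniformly
in $t$,
\begin{align}
 \av{fY(t)e^\eta}&=\Big\langle fY(t)\Big\{1+hr+\frac\nu2+h^2\Big(\frac{r^2}2-mr\Big)
   +\frac{h\nu}2(r-3m)+\frac{\nu^2}8\Big\}\Big\rangle,\label{eq:P1}\\
 \kappa&=h\av m+h^2\av{mr-m^2}+h\nu\av m/2,\label{eq:P2}\\
 \nu\av m&=h\av{r^2}-2h^2\av{mr^2}+2h\nu\av{m^2-mr}-\nu^2\av m/2.\label{eq:P3}
\end{align}
\end{lemma}

By conditioning, the lemma also applies when $y,m,f,Y$ are independent of $\Xi$, the
entries are $\Op(1)$, and $\av m$ has a positive limit in probability.

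\begin{proof}
\textbf{Step 1: leaving out rows.} For a set $\mathcal J$ of at most two indices, let
$\Phi^{\mathcal J}$ omit the corresponding summands. By \eqref{eq:design} and
$|\psi'-1|\le2a$, we have $D\Phi^{\mathcal J}+\av m\Id\prec a$ on all of $\R^p$. On the
event that $-D\Phi^{\mathcal J}\succeq(c_0/2)\Id$ everywhere, $\Phi^{\mathcal J}$ is the
gradient of a strongly concave function. Let $\gamma^{\mathcal J}$ be its zero on this
event, and $0$ otherwise. This vector does not depend on the rows in $\mathcal J$, and
\begin{equation}\label{eq:crude}
 |\gamma^{\mathcal J}|\le2|\Phi^{\mathcal J}(0)|/c_0\prec\sqrt\kappa .
\end{equation}
Hence $\zeta_i:=\xi_i'\gamma^i\prec\sqrt\kappa$ by \eqref{eq:HW}. Now
$\Phi(\gamma^i)=n^{-1}\xi_i\{y_i-m_i\psi(\zeta_i)\}\prec\omega$, and similarly
$\Phi^i(\gamma^{ij})\prec\omega$. Strong concavity gives
\begin{equation}\label{eq:loo}
 \gamma-\gamma^i\prec\omega,\qquad \gamma^i-\gamma^{ij}\prec\omega .
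\end{equation}
In particular $\eta_i=\zeta_i+\Op(\kappa)\prec\sqrt\kappa$. So
$\psi(\eta_i)=\psi'(\eta_i)=e^{\eta_i}$ for all $i$, with probability tending to one.
The bounds on $\nu$ and $h$ are immediate. All exceptional probabilities so far decay
faster than any power of $n$, and the first inequality in \eqref{eq:crude} always holds.
Thus \eqref{eq:crude} and \eqref{eq:loo} also hold in every $L^k$, up to factors
$n^{o(1)}$.

\medskip\noindent
\textbf{Step 2: leverages.} Let
$H_i=\sum_{j\ne i}m_j\psi'(\xi_j'\gamma^i)\xi_j\xi_j'$, which is independent of $\xi_i$.
Let $\bar H_i$ be the average of $-nD\Phi^i$ over the segment from $\gamma^i$ to
$\gamma$, and let $H_{-i}=-nD\Phi^i(\gamma)$. Subtracting the two score equations yields
\begin{equation}\label{eq:exact}
 \gamma-\gamma^i=\bar H_i^{-1}\xi_i\,(y_i-m_ie^{\eta_i}).
\end{equation}
Each $K\in\{\bar H_i,H_{-i}\}$ satisfies $K\succeq(c_0n/2)\Id$ and
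$K=H_i+\sum_{j\ne i}\epsilon_j\xi_j\xi_j'$, where
$|\epsilon_j|\le3|m_j||\xi_j'(\gamma-\gamma^i)|$. The vector $\epsilon$ thus has norm
$\Op(\sqrt n\,\omega)=\Op(\sqrt\kappa)$. For $j\ne i$, \eqref{eq:HW} gives
$\xi_j'H_i^{-1}\xi_i\prec\omega$. Moreover, $\Xi K^{-1}\xi_i\prec\sqrt\kappa$. By the
Cauchy--Schwarz inequality,
\[
 \xi_i'(H_i^{-1}-K^{-1})\xi_i
 =\sum_{j\ne i}\epsilon_j(\xi_j'H_i^{-1}\xi_i)(\xi_j'K^{-1}\xi_i)\prec\omega\kappa .
\]
Next, $\xi_i'H_i^{-1}\xi_i-\tr H_i^{-1}\prec\omega$ by \eqref{eq:HW}. Since
$\sum_j|\epsilon_j|\prec\sqrt p$, the trace norm of $H-H_i$ is $\Op(p^{3/2})$, and so
$\tr H_i^{-1}-h\prec p^{3/2}/n^2\le\omega$. We have shown that
$\xi_i'K^{-1}\xi_i=h+\Op(\omega)$ for both choices of $K$. With \eqref{eq:exact},
\begin{equation}\label{eq:prox}
 \eta_i=\zeta_i+h(y_i-m_ie^{\eta_i})+\Op(\omega).
\end{equation}
Also, $p=\tr(H^{-1}H)=\sum_im_ie^{\eta_i}\xi_i'H^{-1}\xi_i$. Applying the
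Sherman--Morrison formula to $H=H_{-i}+m_ie^{\eta_i}\xi_i\xi_i'$ gives
\begin{equation}\label{eq:trace}
 \kappa=\Big\langle\frac{hme^\eta}{1+hme^\eta}\Big\rangle+\Op(\omega)
 =h\av{me^\eta}-h^2\av{m^2}+\Op(R).
\end{equation}

\medskip\noindent
\textbf{Step 3: averaging.} We claim that, with
$(\chi_1,\chi_2,\chi_3,\chi_4)=(0,\nu,0,3\nu^2)$,
\begin{equation}\label{eq:lln}
 \av{fY(t)\zeta^k}=\av{fY(t)}\chi_k+\Op(R),\qquad k=1,\dots,4,
\end{equation}
and likewise without the factor $Y(t)$. Let $\E_i$ integrate over $\xi_i$ only, and put
$D_i=f_i(\zeta_i^k-\E_i\zeta_i^k)$. For $j\ne i$ define $D_i^j$ in the same way, with
$\gamma^{ij}$ in place of $\gamma^i$. It does not depend on $\xi_j$, and
$\E_iD_i=\E_iD_i^j=0$. Therefore
\[
 \E D_iD_j=\E(D_i-D_i^j)(D_j-D_j^i).
\]
As $\gamma^i-\gamma^{ij}$ is independent of $\xi_i$, the moment bounds of Step~1 give
$|\E D_iD_j|\le n^{o(1)}\omega^2$ and $\E D_i^2\le n^{o(1)}\kappa$. Since
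$n\omega^2=\kappa$, any sum of $l$ distinct $D_i$ has second moment at most
$n^{o(1)}l\kappa$. We use the Rademacher--Menshov inequality in the form of
\citet{serfling70}: if all sums of $l$ consecutive terms have second moment at most
$Cl$, then the largest partial sum of $n$ terms has second moment at most
$Cn(\log_22n)^2$. In any fixed order, the partial sums of the $D_i$ are therefore
$\Op(\sqrt p)$. Writing $Y_i(t)=1\{L_i<t\}-1\{T_i<t\}$, we obtain
$\av{Y(t)D}\prec\omega$, and also $\av D\prec\omega$.

It remains to compute the conditional moments. They are
\[
 \E_i\zeta_i=0,\qquad \E_i\zeta_i^2=|\gamma^i|^2,\qquad
 \E_i\zeta_i^3=O(\|\gamma^i\|_3^3),\qquad
 \E_i\zeta_i^4=3|\gamma^i|^4+O(\|\gamma^i\|_4^4),
\]
and $|\gamma^i|^2=\nu+\Op(\omega)$. On the segment from $0$ to $\gamma$ we have
$D\Phi+\av m\Id\prec\sqrt\kappa$, because $\eta_i\prec\sqrt\kappa$. Hence
$\gamma=\av{r\xi}/\av m+\Op(\kappa)$. The coordinates of $\av{r\xi}$ are
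$\Op(n^{-1/2})$. It follows that $\|\gamma^i\|_3^3\prec pn^{-3/2}+\kappa^3\le R$. As
$\|\gamma^i\|_4\le\|\gamma^i\|_3$, this proves \eqref{eq:lln}.

\medskip\noindent
\textbf{Step 4: expansion.} Iterating \eqref{eq:prox} gives, up to $\Op(R)$,
\begin{gather*}
 \eta=\zeta+hr-hm\zeta-h^2mr-hm\zeta^2/2,\qquad
 \eta^2=\zeta^2+2hr\zeta+h^2r^2-2hm\zeta^2,\\
 \eta^3=\zeta^3+3hr\zeta^2,\qquad \eta^4=\zeta^4 .
\end{gather*}
The scalar $h$ can be taken out of averages. By \eqref{eq:lln}, in an average against
$fY(t)$ or $f$ we may thus replace $\eta,\eta^2,\eta^3,\eta^4$ by
\[
 hr-h^2mr-h\nu m/2,\qquad \nu+h^2r^2-2h\nu m,\qquad 3h\nu r,\qquad 3\nu^2,
\]
respectively, with error $\Op(R)$. The Taylor polynomial of $e^\eta$ of degree four gives
\eqref{eq:P1}, and then \eqref{eq:trace} gives \eqref{eq:P2}. Finally,
\[
 0=\gamma'\Phi(\gamma)=\av{r\eta}-\av{m(\eta^2+\eta^3/2+\eta^4/6)}+\Op(R),
\]
and the same replacements give \eqref{eq:P3}.
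\end{proof}

\subsection{The root of the weighted equations}

In this and the next subsection, $(w,v)$ either satisfies \eqref{eq:weights} or equals
$(1,1)$. In both cases $\E w=\E v=1$ and $\E wv=\E v^2$. Put $y_i=w_i\delta_i$,
$\bar N=\av{wN}$ and $f_i(t,\theta)=v_iY_i(t)e^{Z_i'\theta}$, and define
\[
 S_k(t;\theta,\gamma)=\av{f(t,\theta)Z^{\otimes k}\psi(\xi'\gamma)},\qquad
 F(\beta)=\av{Xy}-\int\frac{\av{f(t,\theta)X\psi(\xi'\gamma)}}{S_0(t;\beta)}\dd\bar N(t).
\]
Where $\max_i|\xi_i'\gamma|\le a$, the equation $F=0$ is \eqref{eq:score} with $\Lambda$
eliminated. We write $F_\theta,F_\gamma$ for the two blocks of $F$.

The total variation of $\bar N$ is $O_P(1)$, and $\E\bar N=\int_0^\cdot s_0\dd\Lambda_0$.
The maximal inequality for VC classes \citep[Theorem~2.14.1]{vw96} gives, uniformly in
$t$,
\begin{equation}\label{eq:vc}
 \av{Y(t)U}-\E\{Y(t)U\}=O_P(n^{-1/2}),\qquad
 \int_0^t\varphi\dd(\bar N-\E\bar N)=O_P(n^{-1/2}).
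\end{equation}
Here $U$ is any fixed square-integrable function of $(L,T,\delta,Z,w,v)$, and
$\varphi=\varphi_n$ is any uniformly bounded sequence of deterministic measurable
functions. In particular, $\Delta_k(t):=S_k(t;\theta_0,0)-s_k(t)=O_P(n^{-1/2})$.

The vector $(Y_i(t))_i$ takes at most $2n+1$ values. Applying \eqref{eq:design} to these
and to a grid of mesh $n^{-2}$ in $\theta$, we see that it holds uniformly for the
coordinates of $f(t,\theta)Z^{\otimes k}$, $|\theta-\theta_0|\le1$. Writing
$\phi=1+(\phi-1)$ for $\phi\in\{\psi,\psi'\}$, we obtain for each fixed $k$, uniformly
in $t,\theta,\gamma$,
\begin{equation}\label{eq:key}
 |\av{f(t,\theta)\phi(\xi'\gamma)Z^{\otimes k}\otimes\xi}|
 \le\Op(1)\,(\sqrt\kappa+|\gamma|).
\end{equation}

\begin{lemma}\label{lem:root}
With probability tending to one, \eqref{eq:score} has a root
$\tilde\beta=(\tilde\theta',\tilde\gamma')'$ with
\[
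 \tilde\gamma\prec\sqrt\kappa,\qquad \xi_i'\tilde\gamma\prec\sqrt\kappa,\qquad
 \tilde\theta-\theta_0\prec d_1,\qquad S_k(t;\tilde\beta)-s_k(t)\prec d_1 .
\]
It is the unique root nearest to $\hat\beta$ in $\|\cdot\|_X$, and the only root if the
weights are nonnegative.
\end{lemma}

\begin{proof}
On the ball $|\beta-\beta_0|\le a$ we have $S_k-s_k\prec a$. Hence
$\partial_\theta F_\theta=-\Sigma+\Op(a)$. By \eqref{eq:key}, both mixed blocks of $DF$
are $\Op(a)$. By \eqref{eq:key}, \eqref{eq:design} and $|\psi'-1|\le2a$,
\[
 \partial_\gamma F_\gamma
 =-\int\frac{\av{f(t,\theta)\psi'(\xi'\gamma)\xi\xi'}}{S_0(t;\beta)}\dd\bar N(t)+\Op(a^2)
 =-\pi\Id+\Op(a).
\]
With $J=\operatorname{diag}(\Sigma,\pi\Id)$ we thus have, uniformly on the ball,
\begin{equation}\label{eq:jac}
 DF+J\prec a .
\end{equation}
Also $F(\beta_0)\prec\sqrt\kappa\le a^2$. With probability tending to one,
$\beta\mapsto\beta+J^{-1}F(\beta)$ is therefore a contraction of the ball, and
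$|\beta_1-\beta_2|\le C|F(\beta_1)-F(\beta_2)|$ on it. Its fixed point $\tilde\beta$
satisfies $\tilde\beta-\beta_0\prec\sqrt\kappa$.

Replacing one row $\xi_i$ by $0$ preserves \eqref{eq:design}. So the same argument
applies, simultaneously for all $i$, to the resulting maps $F^{(i)}$. Let $\beta^{(i)}$
be the zero of $F^{(i)}$ in the ball if there is exactly one, and $\beta_0$ otherwise.
It is independent of $\xi_i$, so $\xi_i'\gamma^{(i)}\prec\sqrt\kappa$. At $\beta^{(i)}$,
restoring the row changes $S_0$ and $S_1$ by $\Op(1/n)$, and the averages containing a
factor $\xi$ by $\Op(\omega)$. Hence $F(\beta^{(i)})\prec\omega$ and
$\tilde\beta-\beta^{(i)}\prec\omega$, which gives $\xi_i'\tilde\gamma\prec\sqrt\kappa$.
The truncation in $\psi$ is thus inactive, and $\tilde\beta$ is a root of
\eqref{eq:score}.

By \eqref{eq:key}, $S_k(t;\theta,\tilde\gamma)-S_k(t;\theta,0)\prec\kappa$, so
$F_\theta(\tilde\theta,0)\prec\kappa$. Since $F_\theta(\theta_0,0)\prec n^{-1/2}$,
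\eqref{eq:jac} gives $\tilde\theta-\theta_0\prec d_1$. The bound for $S_k$ follows.

For nonnegative weights the roots form the set of maximizers of a concave function. This
set is convex and $\tilde\beta$ is isolated in it, so there is no other root. In
particular $\|\hat\beta-\beta_0\|_X\prec\sqrt\kappa$. For general weights, every root
$\beta$ at least as near to $\hat\beta$ as $\tilde\beta$ has
$\|\beta-\beta_0\|_X\prec\sqrt\kappa$. The matrix $\av{XX'}$ differs by $o_P(1)$ from
$\operatorname{diag}(\E ZZ',\Id)$, and $\E ZZ'$ is positive definite because $\Sigma$
is. Thus $\beta-\beta_0\prec\sqrt\kappa$ and then $\xi_i'\gamma\prec\sqrt\kappa$. So
$\beta$ is a zero of $F$ in the ball and equals $\tilde\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp} and Lemma~\ref{lem:boot}(b),(c)}
\label{app:exp}

Let $\tilde\Lambda=\int_0^\cdot\mathrm d\bar N/S_0(\cdot\,;\tilde\beta)$. We show that, for
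some deterministic $\Gamma_{w,v}$,
\begin{equation}\label{eq:master}
 (\tilde\theta,\tilde\Lambda)-\vartheta_0=\av{\ell(w,v)}
 +\kappa(\E w^2B_1+\E v^2B_2)+\kappa^2\Gamma_{w,v}+o_P(d_2).
\end{equation}
Unit weights give the expansion in Theorem~\ref{thm:exp} with $\Gamma=\Gamma_{1,1}$.
Under \eqref{eq:weights} we have $\E w^2=2$ and $\E v^2=1+s$. Subtracting the two
expansions gives Lemma~\ref{lem:boot}(b) with $\Gamma^*=\Gamma_{w,v}-\Gamma_{1,1}$.

\medskip\noindent
\textbf{Step 1: exposures independent of $\Xi$.} Suppose that deterministic
$\theta^\circ$ and $S^\circ$ satisfy
\[
 \tilde\theta-\theta^\circ\prec d,\qquad S_0(t;\tilde\beta)-S^\circ(t)\prec d,
 \qquad\text{where } d\le d_1 .
\]
Put $m_i=\int f_i(t,\theta^\circ)\dd\bar N(t)/S^\circ(t)$. This vector is independent of
$\Xi$, its entries are $\Op(1)$, and $\av m\to\pi$ in probability. Let $\Phi$ be the map
of Lemma~\ref{lem:poisson} for $(y,m)$, and $\gamma^\circ$ its zero. Since
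$F_\gamma(\tilde\beta)=0$, the mean value theorem and \eqref{eq:key} give
\[
 \Phi(\tilde\gamma)=\int\Big\{
 \frac{\av{f(t,\tilde\theta)\psi(\xi'\tilde\gamma)\xi}}{S_0(t;\tilde\beta)}
 -\frac{\av{f(t,\theta^\circ)\psi(\xi'\tilde\gamma)\xi}}{S^\circ(t)}\Big\}\dd\bar N(t)
 \prec\sqrt\kappa\,d .
\]
Hence $\tilde\gamma-\gamma^\circ\prec\sqrt\kappa\,d$. Using \eqref{eq:key} once more,
\begin{equation}\label{eq:pilot}
 S_k(t;\theta_0,\tilde\gamma)-S_k(t;\theta_0,\gamma^\circ)\prec\kappa d .
\end{equation}

\medskip\noindent
\textbf{Step 2: first order.} Take $(\theta^\circ,S^\circ)=(\theta_0,s_0)$ and $d=d_1$.
By \eqref{eq:vc}, $m_i=v_iA_i(\tau)+\Op(n^{-1/2})$. As $A$ is constant after the event,
$\E\{\delta A(\tau)\}=\E\int A\dd N=\E A(\tau)^2/2$. Together with $\E wv=\E v^2$ this
yields
\[
 \E\{w\delta-vA(\tau)\}^2=\pi\,\E w^2 .
\]
So \eqref{eq:P2} and \eqref{eq:P3} give $h=\kappa/\pi$ and $\nu=\kappa\E w^2/\pi$, up to
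$\Op(\kappa^2+\omega)$. On $\{Y(t)=1\}$ the martingale $N-A$ equals $-A(t)$ just before
$t$. Hence
\[
 \E\big[f(t,\theta_0)Z^{\otimes k}\{w\delta-vA(\tau)\}\big]=-\E v^2\,u_k(t).
\]
From \eqref{eq:P1}, \eqref{eq:vc} and \eqref{eq:pilot} we obtain
\[
 S_k(t;\theta_0,\tilde\gamma)=s_k+\Delta_k+\kappa P_k+\Op(\kappa^2+\omega),\qquad
 P_k=\frac1\pi\Big(\frac{\E w^2}2s_k-\E v^2u_k\Big).
\]
Thus $S_k(t;\tilde\beta)=s_k+s_{k+1}(\tilde\theta-\theta_0)+\kappa P_k+\Op(d_2)$, where a
tensor is contracted with the vector that follows it. We insert this in
$F_\theta(\tilde\beta)=0$, written as
\begin{equation}\label{eq:theta}
 \Big\langle w\int(Z-\bar z)\dd N\Big\rangle
 =\int\frac{S_1(t;\tilde\beta)-\bar z(t)S_0(t;\tilde\beta)}{S_0(t;\tilde\beta)}\dd\bar N(t).
\end{equation}
The left side is $O_P(n^{-1/2})$. The right side is
$\Sigma(\tilde\theta-\theta_0)+\kappa\int(P_1-\bar zP_0)\dd\Lambda_0+\Op(d_2)$.
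Therefore
\begin{equation}\label{eq:first}
 \tilde\theta=\theta_0+\kappa\,\E v^2\,b+\Op(d_2),\qquad
 S_k(t;\tilde\beta)=s_k+\kappa(P_k+\E v^2s_{k+1}b)+\Op(d_2).
\end{equation}

\medskip\noindent
\textbf{Step 3: second order.} Now take the deterministic parts of \eqref{eq:first} as
$\theta^\circ$ and $S^\circ$, with $d=d_2$. The error in \eqref{eq:pilot} is then
$\Op(R)$. By \eqref{eq:vc}, $m_i=v_iA_i(\tau)+\kappa\dot m_i+\Op(d_2)$, where $\dot m_i$
is a fixed function of $(L_i,T_i,Z_i,v_i)$ with all moments. Substitute the first order
values of $h$ and $\nu$ in the quadratic terms of \eqref{eq:P2} and \eqref{eq:P3}, and
replace averages by expectations. This gives constants $h_2,\nu_2$ with
\begin{equation}\label{eq:hnu}
 h=\kappa/\pi+h_2\kappa^2+\Op(R),\qquad \nu=\kappa\E w^2/\pi+\nu_2\kappa^2+\Op(R).
\end{equation}
By \eqref{eq:P1} and \eqref{eq:vc} there are bounded deterministic functions $Q_k$, not
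depending on $n$, with
\begin{equation}\label{eq:second}
 S_k(t;\theta_0,\tilde\gamma)=s_k+\Delta_k+\kappa P_k+\kappa^2Q_k+\Op(R).
\end{equation}

We expand $S_k(t;\theta,\tilde\gamma)$ to second order in $\theta-\theta_0$, and then
$1/S_0$ and $S_1/S_0$ to second order in $S_k-s_k$. By \eqref{eq:first}, every quadratic
term equals $\kappa^2$ times a bounded deterministic function, up to
$\Op(d_1d_2)=\Op(R)$. Cubic terms are $\Op(R)$ as well. Let $\doteq$ denote equality up
to $\kappa^2$ times a fixed bounded deterministic quantity, plus $o_P(d_2)$. At
$\tilde\beta$ we obtain
\[
 S_k-s_k\doteq\Delta_k+s_{k+1}(\tilde\theta-\theta_0)+\kappa P_k,\qquad
 \frac1{S_0}-\frac1{s_0}\doteq-\frac{S_0-s_0}{s_0^2},\qquad
 \frac{S_1-\bar zS_0}{S_0}\doteq\frac{S_1-\bar zS_0}{s_0}.
\]

When these expressions are integrated, $\mathrm d\bar N$ may be replaced by
$s_0\dd\Lambda_0$ at a cost $o_P(d_2)$. For deterministic functions multiplied by
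$\kappa$, $\kappa^2$ or $\tilde\theta-\theta_0$, this follows from \eqref{eq:vc}. The
remaining terms have the form $\int_0^t\Delta_k\varphi\dd(\bar N-\E\bar N)$ with fixed
bounded $\varphi$. By asymptotic equicontinuity, $\sqrt n\Delta_k$ is, with arbitrarily
high limiting probability, uniformly as close as we wish to a step function on a fixed
finite partition into intervals. The step function contributes $o_P(1)$ by
\eqref{eq:vc}, and the approximation error is multiplied by a total variation of order
$O_P(1)$. These terms are thus $o_P(n^{-1/2})$, uniformly in $t$.

Since $(s_k+\Delta_k)\dd\Lambda_0=\av{vZ^{\otimes k}\dd A}$, equation \eqref{eq:theta}
and the definition of $\tilde\Lambda$ become
\begin{align*}
 \Sigma(\tilde\theta-\theta_0)&\doteq\Big\langle\int(Z-\bar z)(w\dd N-v\dd A)\Big\rangle
  -\kappa\int(P_1-\bar zP_0)\dd\Lambda_0,\\
 \tilde\Lambda-\Lambda_0&\doteq\Big\langle\int_0^\cdot\frac{w\dd N-v\dd A}{s_0}\Big\rangle
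  -(\tilde\theta-\theta_0)'\int_0^\cdot\bar z\dd\Lambda_0
  -\kappa\int_0^\cdot\frac{P_0}{s_0}\dd\Lambda_0 .
\end{align*}
This is \eqref{eq:master}. The second component of $\Gamma_{w,v}$ is the integral of a
bounded function against $\mathrm d\Lambda_0$, hence continuous.

\medskip\noindent
\textbf{Step 4: $B$ and $B_2$ are not zero.} This is clear if $b\ne0$, so let $b=0$.
Since $u_0\ge0$ and $\int u_0\dd\Lambda_0=\E A(\tau)^2/2>0$, we have $B_2\ne0$. Since
$u_0\le C\Lambda_0$, the second component of $B$ is $-\Lambda_0/(2\pi)+O(\Lambda_0^2)$.
It is negative where $\Lambda_0$ is small and positive. This completes the proof of
Theorem~\ref{thm:exp}.

\medskip\noindent
\textbf{Step 5: the linear term.} Let $\varphi=\varphi(t,Z)$ satisfy
$|\varphi|\le C(1+|Z|)$. As in Step~2,
$2\E(\int\varphi\dd N\int\varphi\dd A)=\E(\int\varphi\dd A)^2$. For any weights with
unit means it follows that
\begin{equation}\label{eq:cov}
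 \E\Big[\int\varphi\,\{(w-1)\dd N-(v-1)\dd A\}\Big]^2
 =\Var w\;\E\!\int\varphi^2\dd N+\{\Var v-\Cov(w,v)\}\,\E\Big(\int\varphi\dd A\Big)^2 .
\end{equation}
Under \eqref{eq:weights} this equals $\E\{\int\varphi\dd(N-A)\}^2$. Conversely, take
$\varphi=1_{(0,t]}/s_0$. The two expectations on the right are of the orders
$\Lambda_0(t)$ and $\Lambda_0(t)^2$, so equality for all $t$ forces \eqref{eq:weights}.

The law of large numbers and Lindeberg's theorem now give the conditional convergence of
the finite-dimensional distributions of $W_n^*$ to those of $W$. The processes
$\ell_i(1,0)$ and $\ell_i(0,1)$ are sums of a monotone process and a finite-dimensional
one, with square-integrable envelopes. The corresponding classes are Donsker. The
conditional multiplier central limit theorem \citep[Theorem~2.9.6]{vw96}, applied to
each of them after centering, gives conditional tightness; the means add only a
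finite-dimensional term. This proves Lemma~\ref{lem:boot}(c).\qed

\subsection{Proof of Lemma~\ref{lem:boot}(a)}\label{app:direct}

Split $\hat E=(\hat E_Z',\hat E_\xi')'$. Lemma~\ref{lem:root} with unit weights and
\eqref{eq:key} give
\begin{equation}\label{eq:Ehat}
 \hat S-s_0\prec d_1,\qquad \hat E_Z-\bar z\prec d_1,\qquad \hat E_\xi\prec\sqrt\kappa .
\end{equation}
Put $\check Z_i=\delta_i\{Z_i-\bar z(T_i)\}$. Then
$V_i=(\check Z_i',\delta_i\xi_i')'+\Op(\sqrt\kappa)$, with $\E\check Z=0$ and
$\E\check Z\check Z'=\Sigma$. The matrix of these errors has Frobenius norm
$\Op(\sqrt{n\kappa})$. By \eqref{eq:design}, both $\av{VV'}$ and $I^*=\av{G^2VV'}$ are
therefore $J+\Op(\sqrt\kappa)$.

Let $U^*=\av{GV}$. For scalars $c_i$ determined by the data, the conditional $L^k$ norm
of $\av{Gc}$ is at most $C_k(\av{c^2}/n)^{1/2}$, by the Marcinkiewicz--Zygmund
inequality. Using $k=2$ for the first two bounds, and large $k$ with a union bound over
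the values of $\hat E_\xi(t)$ for the third, we find
\[
 U^*_\theta-\av{G\check Z}\prec\omega,\qquad U^*_\gamma-\av{G\delta\xi}\prec\omega,\qquad
 \hat E_\xi(t)'U^*_\gamma\prec\omega .
\]
In particular $U^*\prec\sqrt\kappa$. With $R_1=\kappa^{3/2}+\omega$, it follows that
\[
 \gamma^*-\hat\gamma=U^*_\gamma/\pi+\Op(\kappa),\qquad
 \hat E_\xi(t)'(\gamma^*-\hat\gamma)\prec R_1 .
\]
Together with \eqref{eq:Ehat} and $d_1\sqrt\kappa=R_1$, this gives
\[
 I^*_{\theta\gamma}(\gamma^*-\hat\gamma)
 =\pi^{-1}\av{G^2\check Z\xi'}\av{G\delta\xi}+\Op(R_1).
\]
Given all variables except $\Xi$, the product of averages on the right is a sum of $p$
independent terms, one for each column of $\Xi$. Its conditional mean is
$\kappa\av{G^3\check Z}\prec\kappa n^{-1/2}$, and its conditional standard deviation is
$\Op(\sqrt p/n)$. So it is $\Op(\omega)$. The first block of the equation
$I^*(\beta^*-\hat\beta)=U^*$ now yields
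\[
 \theta^*-\hat\theta=\Sigma^{-1}\av{G\check Z}+\Op(R_1).
\]
In the second line of \eqref{eq:direct}, the contribution of $\gamma^*-\hat\gamma$ is
$\Op(R_1)$. Moreover,
$\int_0^\cdot\hat E_Z\dd\hat\Lambda=\int_0^\cdot\bar z\dd\Lambda_0+\Op(d_1)$. By
Kolmogorov's inequality given the data, replacing $\hat S$ by $s_0$ in the last term
costs $\Op(d_1n^{-1/2})$. Hence $\vartheta^*-\hat\vartheta=\av{\ell(G,0)}+\Op(R_1)$. By
Condition~\ref{cond}(d) the remainder is $o_P(d_1)$, as claimed.\qed

\medskip
The usual variance estimator is
\[
 \hat\sigma^2(t)=\int_0^t\frac{\mathrm d\hat\Lambda}{\hat S}
 +\Big(\int_0^t\hat E\dd\hat\Lambda\Big)'\{-DF(\hat\beta)\}^{-1}
  \Big(\int_0^t\hat E\dd\hat\Lambda\Big),
\]
with $F$ formed from unit weights. By \eqref{eq:jac} and \eqref{eq:Ehat}, it converges in
probability, uniformly in $t$, to the variance of the second component of $W$ at $t$.
This variance is at least $\int_0^t\mathrm d\Lambda_0/s_0$.

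\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:band}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\sqrt n\,\kappa=p/n^{1/2}$ and $\sqrt n\,\kappa^2=(p/n^{3/4})^2$. If
$\sqrt n\,\kappa\to0$, both laws converge to that of $W$. If $s=1$ and
$\sqrt n\,\kappa^2\to0$, they do so after subtraction of the common deterministic shift
$\sqrt n\,\kappa B$. The bounded Lipschitz distance is invariant under such a shift. This
proves (b) and the sufficiency in (a).

For necessity, pass to a subsequence along which $\sqrt n\,\kappa\to x\in(0,\infty]$. The
difference $B-B^*$ is $B$ or $(1-s)B_2$, and is not zero by Theorem~\ref{thm:exp}. Choose
a coordinate of $\theta$, or an evaluation of $\Lambda$, at which it does not vanish. If
$x<\infty$, the two laws of this coordinate converge to normal laws with different means.
If $x=\infty$, then after division by $\sqrt n\,\kappa$ they concentrate at different
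points. Before this division they are thus asymptotically carried by half-lines whose
distance diverges. In both cases the bounded Lipschitz distance stays away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
The plain band covers if and only if
$\sup_\T\hat g\sqrt n|\hat\Lambda-\Lambda_0|\le c^*$. For the log-transformed band the
left side is multiplied by $1+o_P(1)$, because $\hat\Lambda/\Lambda_0\to1$ uniformly on
$\T$. For every continuous deterministic shift $\mu$, the law of $\|W+\mu\|_g$ has no
atoms. Indeed, this holds for the supremum of any tight Gaussian process with variances
bounded away from zero \citep{cck16}. The support of this law is an interval, so its
quantiles are unique.

In case (a), Theorem~\ref{thm:exp} and Lemma~\ref{lem:boot} show that the statistic
converges in law to $\|W+xB\|_g$ and that $c^*\to c_x$ in probability. In case (b), after
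division by $\sqrt n\,\kappa$, the statistic tends to $\|B\|_g$ and $c^*$ tends to
$\|B^*\|_g$.

In case (c), let $B^\Lambda$ be the second component of $B$. The process
$\sqrt n(\Lambda^*-\hat\Lambda-\kappa B^\Lambda)$ converges conditionally, in the uniform
norm, to the second component of $W$. The marginals of this limit are centered normal
with bounded variances. Hence $\sup_\T\sqrt n|\hat\mu-\kappa B^\Lambda|\to0$ in
probability. The recentered statistic and its bootstrap version therefore both converge
to $\|W\|_g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:34}}

Put $\rho=1+\lambda_C$. Then $s_0(t)=e^{-\rho t}$, and Condition~\ref{cond} holds. We
compute $\Gamma_{w,w}$ from Appendix~\ref{app:exp}, allowing also $w\equiv1$. Let
$k=\kappa/\pi$, $\mu_j=\E w^j$, $M=\delta-T$ and $\bar T_j(t)=\E(T^j\mid T\ge t)$.
Compensation gives
\[
 \E(\delta\mid T\ge t)=\bar T_1-t,\qquad \E(\delta T\mid T\ge t)=(\bar T_2-t^2)/2 .
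\]
Since $M^2/2-TM=\delta/2-2\delta T+3T^2/2$, we obtain
\[
 \E(M\mid T\ge t)=-t,\qquad
 \E(M^2/2-TM\mid T\ge t)=t^2-t/2+(\bar T_1+\bar T_2)/2 .
\]
In Step~3 of Appendix~\ref{app:exp} we now have $S^\circ=s_0\{1+k\mu_2(1/2-t)\}$. Hence,
up to $\Op(d_2)$,
\[
 m=w\{T+k\mu_2(T^2-T)/2\},\qquad r=w\{M-k\mu_2(T^2-T)/2\}.
\]
Insert these and \eqref{eq:hnu} in \eqref{eq:P1}, with $f=w$. Then \eqref{eq:second}
reads
\[
 S_0(t;\tilde\beta)=\Delta_0+s_0\{1+k\mu_2(1/2-t)+k^2Q(t)\}+\Op(R).
\]
Write $\simeq$ for equality up to an affine function of $t$. The terms involving $h_2$,
$\nu_2$ and $\nu^2/8$ contribute only affine functions to $Q$. The terms $hr$,
$h\nu(r-3m)/2$ and $h^2(r^2/2-mr)$ contribute, in this order,
\[
 Q\simeq-\frac{\mu_2^2}2(\bar T_2-\bar T_1)-\frac{3\mu_2^2}2\bar T_1
 +\mu_3\Big(t^2+\frac{\bar T_1+\bar T_2}2\Big).
\]
Expanding $1/S_0$ shows that
\[
 \pi^2\frac{\mathrm d\Gamma_{w,w}}{\mathrm dt}=\mu_2^2(1/2-t)^2-Q
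 \simeq(\mu_2^2-\mu_3)\Big(t^2+\frac{\bar T_2}2\Big)
 +\Big(\mu_2^2-\frac{\mu_3}2\Big)\bar T_1 .
\]
Let $\varphi(t)=e^{-\rho(\tau-t)}$. From
$\bar T_j=t^j+\int_t^\tau ju^{j-1}e^{-\rho(u-t)}\dd u$ we get
\[
 \bar T_1\simeq-\varphi/\rho,\qquad \bar T_2\simeq t^2-2(\tau/\rho+1/\rho^2)\varphi .
\]
Now $\Gamma^*-\Gamma=\Gamma_{w,w}-2\Gamma_{1,1}$. Bootstrap weights have $\mu_2=2$, and
unit weights have $\mu_2=\mu_3=1$. With $\mu_3$ referring to the bootstrap weights,
\[
 \pi^2\frac{\mathrm d(\Gamma^*-\Gamma)}{\mathrm dt}\simeq
 (4-\mu_3)\Big\{\frac32t^2-\Big(\frac\tau\rho+\frac1{\rho^2}\Big)\varphi\Big\}
 -\Big(3-\frac{\mu_3}2\Big)\frac\varphi\rho .
\]
The functions $1,t,t^2,\varphi$ are linearly independent on every nondegenerate interval.
The coefficient of $t^2$ vanishes only for $\mu_3=4$, and then the coefficient of
$\varphi$ is $-1/\rho$. So $\Gamma^*-\Gamma$ does not vanish identically on any such
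interval.

Sufficiency of $p=o(n^{3/4})$ is Theorem~\ref{thm:main}(b). For necessity, subtract the
common shift $\sqrt n\,\kappa B$ from both laws. Then repeat the necessity argument for
Theorem~\ref{thm:main}, with $\sqrt n\,\kappa^2$ and $\Gamma-\Gamma^*$ in place of
$\sqrt n\,\kappa$ and $B-B^*$. Finally, let $\sqrt n\,\kappa^2\to\infty$. By
Lemma~\ref{lem:boot}(b), $\hat\mu=\kappa B+\kappa^2\Gamma^*+o_P(\kappa^2)$ uniformly, and
$c^{**}=o_P(\sqrt n\,\kappa^2)$. By Theorem~\ref{thm:exp},
\[
 \kappa^{-2}\sup_\T\hat g\,|\hat\Lambda-\hat\mu-\Lambda_0|\to\|\Gamma-\Gamma^*\|_g>0
\]
in probability. The coverage of \eqref{eq:band2} therefore tends to $0$.\qed

\begin{thebibliography}{99}\small

\bibitem[Andersen et al.(1993)]{abgk93}
P.~K. Andersen, \O. Borgan, R.~D. Gill and N. Keiding (1993).
\emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Beyersmann et al.(2013)]{bdp13}
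J. Beyersmann, S. Di Termini and M. Pauly (2013). Weak convergence of the wild bootstrap
for the Aalen--Johansen estimator of the cumulative incidence function of a competing
risk. \emph{Scand. J. Statist.} 40, 387--402.

\bibitem[Cheng and Huang(2010)]{ch10}
G. Cheng and J.~Z. Huang (2010). Bootstrap consistency for general semiparametric
$M$-estimation. \emph{Ann. Statist.} 38, 2884--2915.

\bibitem[Chernozhukov et al.(2016)]{cck16}
V. Chernozhukov, D. Chetverikov and K. Kato (2016). Empirical and multiplier bootstraps
for suprema of empirical processes of increasing complexity, and related Gaussian
couplings. \emph{Stochastic Process. Appl.} 126, 3632--3651.

\bibitem[Coolen et al.(2017)]{coolen17}
A.~C.~C. Coolen, J.~E. Barrett, P. Paga and C.~J. Perez-Vicente (2017). Replica analysis
of overfitting in regression models for time-to-event data. \emph{J. Phys. A} 50, 375001.

\bibitem[Dietrich et al.(2023)]{ddg23}
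M.~T. Dietrich, D. Dobler and M.~C.~M. de Gunst (2023). Wild bootstrap for counting
process-based statistics. arXiv:2310.17308.

\bibitem[Dobler et al.(2018)]{dps18}
D. Dobler, M. Pauly and T.~H. Scheike (2018). Wild bootstrap based confidence bands for
multiplicative hazards models. arXiv:1808.00242.

\bibitem[El Karoui(2018)]{ek18}
N. El Karoui (2018). On the impact of predictor geometry on the performance on
high-dimensional ridge-regularized generalized robust regression estimators.
\emph{Probab. Theory Related Fields} 170, 95--175.

\bibitem[El Karoui et al.(2013)]{ekbbly13}
N. El Karoui, D. Bean, P.~J. Bickel, C. Lim and B. Yu (2013). On robust regression with
high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.

\bibitem[El Karoui and Purdom(2018)]{ekp18}
N. El Karoui and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case
of linear models. \emph{J. Mach. Learn. Res.} 19(5), 1--66.

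\bibitem[Erd\H{o}s et al.(2013)]{eky13}
L. Erd\H{o}s, A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of
random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

\bibitem[Lin et al.(1993)]{lwy93}
D.~Y. Lin, L.~J. Wei and Z. Ying (1993). Checking the Cox model with cumulative sums of
martingale-based residuals. \emph{Biometrika} 80, 557--572.

\bibitem[Lin et al.(1994)]{lfw94}
D.~Y. Lin, T.~R. Fleming and L.~J. Wei (1994). Confidence bands for survival curves under
the proportional hazards model. \emph{Biometrika} 81, 73--81.

\bibitem[Lin et al.(2024)]{lsmdw24}
L. Lin, F. Su, W. Mou, P. Ding and M.~J. Wainwright (2024). When is it worthwhile to
jackknife? Breaking the quadratic barrier for $Z$-estimators. arXiv:2411.02909.

\bibitem[Ma and Kosorok(2005)]{mk05}
S. Ma and M.~R. Kosorok (2005). Robust semiparametric $M$-estimation and the weighted
bootstrap. \emph{J. Multivariate Anal.} 96, 190--217.

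\bibitem[Mammen(1989)]{mammen89}
E. Mammen (1989). Asymptotics with increasing dimension for robust regression with
applications to the bootstrap. \emph{Ann. Statist.} 17, 382--400.

\bibitem[Massa et al.(2022)]{mjc22}
E. Massa, M.~A. Jonker and A.~C.~C. Coolen (2022). Correction of overfitting bias via
leave one out theory. arXiv:2204.05827.

\bibitem[Portnoy(1988)]{portnoy88}
S. Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when
the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

\bibitem[Schemet and Friedrich-Welz(2026)]{sf26}
L. Schemet and S. Friedrich-Welz (2026). Wild bootstrap and Efron's bootstrap for debiased
Cox regression. arXiv:2608.24230.

\bibitem[Serfling(1970)]{serfling70}
R.~J. Serfling (1970). Moment inequalities for the maximum cumulative sum.
\emph{Ann. Math. Statist.} 41, 1227--1234.

\bibitem[Sur and Cand\`es(2019)]{sc19}
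P. Sur and E.~J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional
logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 14516--14525.

\bibitem[van der Vaart and Wellner(1996)]{vw96}
A.~W. van der Vaart and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical
Processes}. Springer.

\bibitem[Vershynin(2018)]{vershynin18}
R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Zhang et al.(2022)]{zzy22}
X. Zhang, H. Zhou and H. Ye (2022). A modern theory for high-dimensional Cox regression
models. arXiv:2204.01161.

\end{thebibliography}

\end{document}
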